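\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Unlabeled Samples Can Be Tagged Positive?\\
Sharp Limits for Extremely Imbalanced Gaussian Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Positive Unlabeled (PU) learning, methods such as ProbTagging enlarge a small positive set by tagging unlabeled samples. We determine how far any such method can go for two Gaussian classes with identity covariance, where only the direction of the positive mean is unknown. There are $m$ labeled and $m^{1+o(1)}$ hidden positives, the dimension has order $m\log m$, and the squared separation has order $\log m$. The imbalance is polynomial in $m$, and so strong that even the Bayes classifier misses a typical hidden positive. We find the exact exponents of the number of tags that can be mostly correct, that can leave the positive set indistinguishable from a genuine sample, and that can do both. The limits hold for all algorithms, and a linear-time method attains them. For some parameters, indistinguishable tags of nearly the largest possible number must be almost all wrong.

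We also find the exact exponent of Gaussian sample amplification when the original samples must be kept and the dimension $d$ has order $m\log m$. The threshold for adding one sample, previously known up to a constant factor, is $m\sim d/(2\log d)$.
\end{abstract}

\section{Introduction}
In fraud detection, recommendation and similar tasks, a few confirmed positive samples come with a very large unlabeled set. Jiang et al.\ \cite{jiang} proposed ProbTagging for this situation. It tags each unlabeled sample positive with a probability given by its similarity to the labeled positives, and trains ordinary classifiers on the result. Its authors aim to recover as many hidden positives as they can. They present the method as sample enhancement and leave the choice of similarity open. It is therefore natural to ask how much the best tagging rule could achieve.

We study this question from two aspects. A rule is \emph{precise} if almost all of its tags are correct. It is \emph{faithful} if the enlarged positive set is close in total variation to an independent sample from the positive class. Faithfulness means that any procedure given the enlarged set behaves as it would on real positives. Correct tags need not be faithful, because the positives that are easiest to recognize are atypical.

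Our main result gives three exact exponents in the Gaussian regime (\ref{regime}) below. Up to factors $m^{o(1)}$, the largest number of tags is $m^{\kappa_1}$ for precise rules, $m^{\kappa_2}$ for rules that are precise and faithful, and $m^{\kappa_3}$ for faithful rules. The upper limits cover ProbTagging with every similarity, as well as iterative and exponential-time rules. In one example $(\kappa_1,\kappa_2,\kappa_3)\approx(0.44,0.12,0.25)$. There a faithful rule can tag about $m^{0.25}$ samples, but only if almost all of them are negative.

The exponents are attained by a simple method, which we call \emph{WindowTagging}. It tags samples whose similarity lies in a narrow window. Its analysis, together with a separate lower bound, also gives the sharp exponent in a Gaussian sample amplification problem of Axelrod et al.\ \cite{agsv}.

Section \ref{background} gives the setting and related work. Section \ref{limits} proves the limits, and Section \ref{design} attains them. Section \ref{further} treats sample amplification and discusses examples. Section \ref{conclusion} concludes.

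\section{Background and Related Work}\label{background}
This section fixes the model and the exponents, and then reviews earlier results.

\subsection{Problem Settings}
Let $P_\mu=N(\mu,I_d)$. Positive samples follow $P_\mu$ and negative samples follow $P_0$. As in \cite{jiang}, the class prior is $\theta_{\rm P}$ and each positive is labeled with probability $\theta_{\rm O}$. Given the numbers $m$ and $n$ of labeled and unlabeled samples, the data are independent, with
\[
X_1,\dots,X_m\sim P_\mu,\qquad x_1,\dots,x_n\sim(1-\pi)P_0+\pi P_\mu,\qquad
\pi=\frac{\theta_{\rm P}(1-\theta_{\rm O})}{1-\theta_{\rm P}\theta_{\rm O}}.
\]
The values of $\pi$ and $R=|\mu|$ are known. Put $\ell=\sqrt{2\log m}$. We let $m\to\infty$ with
\begin{equation}\label{regime}
\frac dm=(r+o(1))\ell^2,\qquad R^2=(s+o(1))\ell^2,\qquad
\pi=m^{-b+o(1)},\qquad n=m^{1+b+o(1)},
\end{equation}
where $r>0$ and $b>s>0$ are fixed. If $\mu$ were known, a typical hidden positive would have posterior odds $m^{s-b+o(1)}$ of being positive. Thus $b>s$ is our meaning of extreme imbalance.

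A \emph{tagger} is a randomized map from the data to a set $K\subseteq\{1,\dots,n\}$. We write $k=|K|$. The \emph{enlarged set} $Y$ consists of the $X_i$ and the $x_j$, $j\in K$, in random order. A \emph{genuine sample} is an independent sample from $P_\mu$. A tagger with a prescribed size $k\ge1$ is \emph{precise} if its fraction of correct tags tends to $1$ in probability. It is \emph{faithful} if the total variation distance between the law of $Y$ and $P_\mu^{m+k}$ tends to $0$. Both limits must be uniform over $|\mu|=R$. A \emph{test} sees $\mu$, the parameters and $Y$, but not which samples were added.

The labeled samples reveal a part $q$ of the signal $s$ and miss a part $\rho$:
\[
q=\frac{s^2}{r+s},\qquad \rho=\frac{rs}{r+s}.\qquad\text{We also put}\quad \zeta=\frac{b-q}{2\sqrt q}>0.
\]
For real $z$, define
\begin{align}
\gamma(\rho,z)&=\min_{y\ge0}\Big\{y^2+\tfrac12\big(1-z^2-(\sqrt\rho+y)^2\big)_+\Big\},\label{gamma}\\
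\lambda(z)&=2\sqrt q\,(z-\zeta)_+,\qquad
\kappa(z)=\min\Big\{\frac{1-z^2}2,\ \lambda(z)+\gamma(\rho,z)\Big\}.\nonumber
\end{align}
The three exponents are
\[
\kappa_1=1-\zeta^2,\qquad \kappa_2=\max_{z\ge\zeta}\kappa(z),\qquad
\kappa_3=\max_{z\in\mathbb R}\kappa(z)=\max\{\gamma(\rho,0),\kappa_2\}.
\]
The last equality holds because $\kappa(z)\le\gamma(\rho,z)\le\gamma(\rho,0)=\kappa(0)$ for $z\le\zeta$. Minimizing in (\ref{gamma}) gives
\begin{equation}\label{idj}
\gamma(\rho,0)=\begin{cases}\frac12-\rho,&\rho\le\frac14,\\ (1-\sqrt\rho)^2,&\frac14\le\rho\le1,\\ 0,&\rho\ge1.\end{cases}
\end{equation}

We write ``whp'' for ``with probability $1-o(1)$''. A probability is \emph{negligible} if it is $O(m^{-C})$ for every $C$. The standard normal measure and density are $\Phi$ and $\varphi$.

\subsection{PU Learning}
Many PU methods first select reliable samples from the unlabeled set; see the survey \cite{survey}. Minimax classification risk under PU observation is studied in \cite{coudray}. That work concerns the learned classifier, whereas ours concerns the tagged data. The support for ProbTagging in \cite{jiang} is experimental.

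\subsection{Sample Amplification}
Faithfulness is the criterion of sample amplification, introduced in \cite{agsv} and developed in \cite{aghsv}. Recent work extends it to labeled examples \cite{bansal} and applies it to probability estimation \cite{feldman}. For an unknown Gaussian mean, $m$ samples can be amplified by order $m/\sqrt d$ if they may be modified \cite{agsv}.

The closest earlier result, also in \cite{agsv}, concerns procedures that must keep their input. No sample can be added if $m\le cd/\log d$, and $m^{1/2-Cr}$ samples can be added if $d/m\sim r\ell^2$, for absolute constants $c,C$. We know of no sharper bounds. From \cite{agsv,aghsv} we take sample splitting, the shuffling inequality, and the idea of comparing each sample with the error of the sample mean. A tagger differs from these procedures in two ways: it must choose existing samples, and some of them are real positives.

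Formula (\ref{idj}) is the sparse mixture detection boundary of Ingster \cite{ingster} and Donoho and Jin \cite{dj}. It also governs detection in sparse regression \cite{itv,acp}. Our tail tests and truncated second moments come from this literature. Lemma \ref{cavity} combines the cavity method \cite{talagrand} with the principle that random projections look Gaussian \cite{df}.

\section{Limits of Tagging without Restrictions on the Algorithm}\label{limits}
The following theorem allows the number of tags to depend on the data, as it does in ProbTagging.

\begin{theorem}\label{main}
Assume (\ref{regime}), let $\mu$ be uniform on the sphere of radius $R$, and fix $\delta\in(0,1)$. There is a test that accepts a genuine sample of size $m+k$ whp, uniformly in $k\ge1$, and has the following property. For every tagger, whp either $K=\emptyset$ or all of these statements hold.
\begin{enumerate}
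\item[(a)] If $k\ge m^{\kappa_1+\delta}$, fewer than $\delta k$ tags are correct.
\item[(b)] If $k\ge m^{\kappa_2+\delta}$ and at least $\delta k$ tags are correct, the test rejects $Y$.
\item[(c)] If $k\ge m^{\kappa_3+\delta}$, or if $\rho>1$ and $\zeta>1$, the test rejects $Y$.
\end{enumerate}
\end{theorem}

We first separate the known part of $\mu$ from the unknown part. Let $\bar X$ be the labeled mean, and set
\[
A=d/m,\qquad \xi=\bar X-\mu,\qquad u=\bar X/|\bar X|,\qquad \mu=tu+\sigma v,
\]
where $v\perp u$ is a unit vector and $\sigma=\sqrt{R^2-t^2}$. Since $\xi\sim N(0,I_d/m)$,
\begin{equation}\label{geometry}
|\xi|^2=A+o_P(1),\quad \ip\xi\mu=o_P(1),\quad t=(\sqrt q+o_P(1))\ell,\quad \sigma=(\sqrt\rho+o_P(1))\ell.
\end{equation}
The likelihood of the labeled samples depends on $\mu$ only through $t$. Given these samples and $t$, the vector $v$ is therefore uniform on the unit sphere of $u^\perp$. Also, for any one vector $a$ determined by $\mu$ and the labeled samples, a union bound gives
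\begin{equation}\label{projection}
\max_j|\ip{x_j-\mu}a|\le C\ell|a|\quad\text{whp}.
\end{equation}

The proof has two parts. Lemmas \ref{change}--\ref{posterior} show that a tagger cannot control the projections of its tags on $v$. Lemma \ref{test} shows that unusual projections are detected, however the tags were selected.

\subsection{What a Tagger Can Know}
Let $\Pr_0$ be the law in which the unlabeled samples are replaced by independent samples from $P_0$.

\begin{lemma}\label{change}
There is $c_0\in(0,1)$ such that, for large $m$, every event $E$ determined by $\mu$, the data and independent randomness satisfies
$\Pr[E]\le\exp(m^{1-c_0})\Pr_0[E]^{c_0}$.
\end{lemma}
\begin{proof}
Choose $\alpha\in(0,1)$ with $(1+\alpha)s<b$. Let $L_j=\exp(\ip\mu{x_j}-R^2/2)$. The likelihood ratio of the two laws is $L=\prod_j(1+\pi(L_j-1))$. For $z\ge-1$ we have $(1+z)^{1+\alpha}\le1+(1+\alpha)z+C|z|^{1+\alpha}$. Hence
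\[
\log\E_0L^{1+\alpha}\le Cn\pi^{1+\alpha}\big(1+e^{\alpha(1+\alpha)R^2/2}\big)=m^{1-\alpha(b-(1+\alpha)s)+o(1)}.
\]
H\"older's inequality gives the claim for any $c_0<\min\{\alpha(b-(1+\alpha)s),\alpha/(1+\alpha)\}$.
\end{proof}

Put $h=m^{-c_0/3}$. Let $\hat v$ be any unit vector computed from the data, $t$ and independent randomness. The spherical cap bound gives
\begin{equation}\label{cap}
\Pr\nolimits_0[|\ip{\hat v}v|>y]\le2e^{-(d-1)y^2/2}.
\end{equation}
By Lemma \ref{change}, $\Pr[|\ip{\hat v}v|>h]$ is negligible.

This is not yet enough, since a tagger can search all $n$ samples for exceptions. We need a statement about every pair of samples. Fix $y\ge0$ and $\eta>0$, and let
\[
B=[-(y+\eta)\ell,\,-(y-\eta)\ell].
\]
Let $\nu_{ij}$ be the conditional law of $v$ given $t$ and all data except $x_i,x_j$.

\begin{lemma}\label{cavity}
Let each of $\psi_1(z),\psi_2(z)$ be one of $1$, $e^{\sigma z-\sigma^2/2}$ and $\one_B(z)/\Phi(B)$. Then whp, for all $i\ne j$,
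\[
G_{ij}:=\int\psi_1(\ip{x_i}{v'})\,\psi_2(\ip{x_j}{v'})\,\nu_{ij}(dv')\quad\text{satisfies}\quad|G_{ij}-1|\le h^{1/4}.
\]
\end{lemma}
\begin{proof}
Fix $i,j$, and first replace $x_i,x_j$ by independent samples from $P_0$. Fix an integer $J\ge1$. Draw $v_1,\dots,v_{2J}$ independently from $\nu_{ij}$, and put $g_a=(\ip{x_i}{v_a},\ip{x_j}{v_a})$ and $\psi=\psi_1\otimes\psi_2$. Then
\[
\E(G_{ij}-1)^{2J}=\E\prod_{a=1}^{2J}(\psi(g_a)-1).
\]
For $a\ne a'$, the pair $(v_a,v_{a'})$ has the law of $(v,v_{a'})$, and $v_{a'}$ is an admissible $\hat v$. So all overlaps $|\ip{v_a}{v_{a'}}|$ are at most $h$ outside an event of negligible probability. On that event, H\"older's inequality bounds the conditional expectation of the product by $m^{O_J(1)}$.

Now condition on $t$ and on vectors with small overlaps. Write their Gram matrix as $I+S$. Let $D(S,g)$ be the density of $g=(g_a)$ relative to independent standard normals. Expand $D$ in the off-diagonal entries of $S$ up to degree $J-1$. Each monomial omits some index $a$. Its coefficient does not depend on $g_a$, because $D$ does not depend on $g_a$ when row and column $a$ of $S$ vanish. Since $\psi$ has Gaussian mean $1$, the monomial contributes zero.

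The explicit Gaussian density bounds the Taylor remainder by
\[
C_Jh^J(1+|g|^2)^Je^{C_Jh|g|^2}.
\]
We integrate this against $\prod_a(\psi(g_a)+1)$ times Gaussian measure. This measure is a sum of $2^{2J}$ product probability measures. Each factor is either supported on $B$ or normal with variance $1$ and mean $O(\ell)$. As $h\ell^2\to0$, we obtain $\E(G_{ij}-1)^{2J}=O_J((h\ell^2)^J)$. Since $J$ is arbitrary, $|G_{ij}-1|>h^{1/4}$ has negligible probability.

The true law has a density with second moment at most $e^{2R^2}=m^{O(1)}$ relative to the modified law. By Cauchy--Schwarz the probability remains negligible. A union bound over the $m^{O(1)}$ pairs finishes the proof.
\end{proof}

Let $\F$ be generated by the data, $t$ and $K$. Define the \emph{level} and the \emph{odds} of $x_j$ by
\[
z_j=\frac{\ip{x_j-\mu}u}\ell=\frac{\ip{x_j}u-t}\ell,\qquad
\omega_j=\frac\pi{1-\pi}e^{t\ip{x_j}u-t^2/2}.
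\]
Both are $\F$-measurable. By (\ref{geometry}) and (\ref{projection}), whp and uniformly in $j$,
\begin{equation}\label{odds}
|z_j|\le C,\qquad \omega_j=m^{2\sqrt q(z_j-\zeta)+o(1)}.
\end{equation}
Let $E_j$ be the event that $x_j$ is negative and $\ip{x_j}v\in B$. Put $p_j=\Phi(B)/(1+\omega_j)$.

\begin{lemma}\label{posterior}
Whp, uniformly over $i\ne j$,
\begin{gather*}
\Pr[x_j\text{ is positive}\mid\F]=(1+o(1))\frac{\omega_j}{1+\omega_j},\\
\Pr[E_j\mid\F]=(1+o(1))p_j,\qquad \Pr[E_i\cap E_j\mid\F]=(1+o(1))p_ip_j.
\end{gather*}
\end{lemma}
\begin{proof}
Given the data, $K$ carries no further information. The joint posterior of $v$ and the two labels is obtained by reweighting $\nu_{ij}$. A negative label of $x_j$ has weight $1$, and a positive label has weight $\omega_je^{\sigma\ip{x_j}v-\sigma^2/2}$. The same holds for $x_i$. By Lemma \ref{cavity}, the total weight is $(1+o(1))(1+\omega_i)(1+\omega_j)$. Up to factors $1+o(1)$, the three events have weights $\omega_j(1+\omega_i)$, $\Phi(B)(1+\omega_i)$ and $\Phi(B)^2$.
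\end{proof}

By (\ref{geometry}), whp every $j$ for which $E_j$ occurs satisfies
\begin{equation}\label{displaced}
\ip{x_j-\mu}{-v}\ge(\sqrt\rho+y-2\eta)\ell.
\end{equation}

\subsection{Detecting the Tags}
A test cannot compute $u$ and $v$, because it does not know the original samples. It must use the mean of $Y$, which the tagger can move. The next lemma controls this effect.

\begin{lemma}\label{test}
Fix $\tau,\eta>0$ and $w=a_1u+a_2v$, where the constants satisfy $a_1^2+a_2^2=1$. There is a test that accepts a genuine sample of size $m+k$ whp, uniformly in $k\le hm$. Whp, it rejects simultaneously every enlarged set with $1\le k\le hm$ in which the number $N$ of tags with $\ip{x_j-\mu}w\ge(\tau+\eta)\ell$ satisfies
\begin{equation}\label{enough}
N\ge m^\eta\Big((\sqrt m+k)\,m^{-\tau^2/2}+\frac{k^2}m\Big).
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{geometry}), the vectors $u$ and $v$ are within $o_P(1)$ of
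\[
\frac{\mu+\xi}{\sqrt{R^2+A}}\qquad\text{and}\qquad\frac{A\mu-R^2\xi}{\sqrt{AR^2(R^2+A)}}.
\]
So there are deterministic $\alpha_1,\alpha_2=O(1/\ell)$ with $\alpha_1^2R^2+\alpha_2^2A=1$ such that $w_X=\alpha_1\mu+\alpha_2\xi$ is within $o_P(1)$ of $w$. Define
\[
w_Y=\alpha_1\mu+\alpha_2(\bar Y-\mu),\qquad F(Y)=\sum_i\big(\ip{Y_i-\bar Y}{w_Y}-\tau\ell\big)_+.
\]
Put $p=m^{-\tau^2}$, $H=(\sqrt m+k)\sqrt p$ and $f(a)=\E(ag-\tau\ell)_+$ for standard normal $g$. The test rejects if $F(Y)>mf(1)+\ell H$.

\emph{Genuine samples.} The residuals are independent of $\bar Y$. Given $\bar Y$, their projections have the law of $|w_Y|(g_i-\bar g)$ with independent standard normal $g_i$. Moreover, $|w_Y|=1+O_P(m^{-1/2})+O(k/m)$. For $a=1+o(\ell^{-2})$ we have $f(a)=O(p)$ and $f'(a)=\varphi(\tau\ell/a)=O(p)$. The conditional mean of $F$ is therefore $mf(1)+O_P((\sqrt m+k)p)$.

The squared gradient of $F$ in $(g_i)$ is at most $|w_Y|^2$ times the number of nonzero summands. The Gaussian Poincar\'e inequality thus bounds the conditional variance by $O(mp)$ whp. Hence $F=mf(1)+O_P(H)$, and the test accepts whp. The case $k=0$ shows that $F(X)=mf(1)+O_P(\sqrt{mp})$, and that the set $I_0$ of nonzero summands of $F(X)$ has size $O_P(mp)$.

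\emph{Enlarged sets.} Below, $\tilde O$ hides powers of $\ell$, and all bounds hold whp simultaneously for all $K$ with $k\le hm$. Let $Z$ have columns $x_j-\bar X$, $j\in K$. Each column is a standard Gaussian vector plus a vector of norm $O(\ell)$. The singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+a$ of $\sqrt d$ with probability at least $1-2e^{-a^2/2}$ \cite{ds}. Taking $a=C\ell\sqrt k$ and a union bound over $K$ gives
\[
\|Z^\top Z-dI\|=\tilde O(\sqrt{mk}).
\]
Let $\Delta=\bar Y-\bar X=Z\one/(m+k)$, so that $w_Y=w_X+\alpha_2\Delta$. Then $|\Delta|^2=\tilde O(k/m)$. For each vector $a$ as in (\ref{projection}), we also have $\ip\Delta a=\tilde O(|a|k/m)$. In particular, $\ip\Delta{w_Y}=\tilde O(k/m)$.

We bound $F(Y)$ below by keeping only $I_0$ and the set $I_1$ of the $N$ specified tags, and dropping the positive parts. Let $T=\sum_{i\in I_0}(X_i-\bar X)$. The labeled residual matrix has norm $O(\sqrt d)$, so $|T|=\tilde O(m\sqrt p)$. The contribution of $I_0$ is
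\[
F(X)+\alpha_2\ip T\Delta-|I_0|\ip\Delta{w_Y}\ge mf(1)-\tilde O(H).
\]
The contribution of $I_1$ is
\[
\sum_{j\in I_1}\big(\ip{x_j-\mu}{w_X}-\tau\ell\big)-N\ip\xi{w_X}
+\alpha_2\frac{\one_{I_1}^\top Z^\top Z\one}{m+k}-N\ip\Delta{w_Y}.
\]
The first term is at least $N\eta\ell/2$, by (\ref{projection}) with $a=w-w_X$. The second is $-\alpha_2AN+o(N)$. The third is $\alpha_2AN+o(N)+\tilde O(k\sqrt{N/m})$, and the last error is $o(N)$ by (\ref{enough}). The fourth is $o(N)$. Thus $F(Y)\ge mf(1)+N-\tilde O(H)$. Since $N\ge m^\eta H$, the test rejects.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Choose $\eta>0$ sufficiently small in terms of $r,s,b,\delta$. The final test rejects if any of the finitely many tests below rejects.

\textbf{Step 1: correct tags.} By (\ref{odds}), Lemma \ref{posterior} and Markov's inequality, only $o_P(k)$ tags with $z_j<\zeta-\eta$ are correct. The expected number of hidden positives with $z_j\ge\zeta-\eta$ is $m^{1-(\zeta-\eta)^2+o(1)}$. Their number is therefore at most $m^{\kappa_1+\delta/2}$ whp. This proves (a).

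\textbf{Step 2: $k>hm$.} For a genuine sample of size $M\ge m$, let $C_M$ be the cosine of the angle between its mean and $\mu$. Put $c_M=(1+d/(MR^2))^{-1/2}$. Gaussian concentration of the component of the mean along $\mu$, and of the norm of its orthogonal component, gives
\[
\Pr[|C_M-c_M|>y]\le Ce^{-cmy^2}\qquad(0<y<1).
\]
Since $d/(mR^2)\to r/s$, there is $c'>0$ with $c_{m+k}\ge c_m+2c'h$ for all $k>hm$. For these $k$, we reject if the cosine between $\bar Y$ and $\mu$ is below $c_m+c'h$. Genuine samples pass whp.

For an enlarged set the cosine is at most $|t|/R+|\ip{\hat v}v|$, where $\hat v=\bar Y/|\bar Y|$ and $t/R=C_m$. By (\ref{cap}), it reaches the threshold with $\Pr_0$-probability at most $Ce^{-cmh^2}$. As $mh^2=m^{1-2c_0/3}$, Lemma \ref{change} shows that the test rejects whp. From now on, $k\le hm$.

\textbf{Step 3: $k>\sqrt m$, or $\rho>1$ and $\zeta>1$.} Fix $z_*\in(0,\zeta)$ independently of $\eta$, with $z_*>1$ if $\zeta>1$. Put $\tau=\min\{z_*,\sqrt\rho\}-3\eta$. If at least half of the tags have $z_j\ge z_*$, use Lemma \ref{test} with $w=u$.

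Otherwise take $y=0$ in $B$. The tags with $z_j<z_*$ have $p_j=1-o(1)$. By Lemma \ref{posterior} and Markov's inequality, whp at least $k/4$ of them satisfy (\ref{displaced}). Use Lemma \ref{test} with $w=-v$.

In both cases $N\ge k/4$. Condition (\ref{enough}) then holds if $k>\sqrt m$. If $\rho,\zeta>1$, it holds for every $k\ge1$. The test rejects in these cases.

\textbf{Step 4: $k\le\sqrt m$.} Divide the range of levels in (\ref{odds}) into finitely many cells of length at most $\eta$. Fix $c''>0$. We claim that whp the test rejects if some cell, with center $z$, contains at least $c''k$ tags and
\[
k\ge m^{\kappa(z)+\delta/2}.
\]

Suppose first that $\kappa(z)=(1-z^2)/2$. Then $|z|\ge\min\{\zeta,1\}$, since otherwise $\lambda(z)=0$ and $\gamma(\rho,z)<(1-z^2)/2$. Use Lemma \ref{test} with $w=\operatorname{sign}(z)u$ and $\tau=|z|-2\eta$. Here $N\ge c''k$, which gives (\ref{enough}).

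Otherwise $\kappa(z)=\lambda(z)+\gamma(\rho,z)$. Choose $y\in[0,1]$ attaining the minimum in (\ref{gamma}), and put $\tau_0^2=z^2+(\sqrt\rho+y)^2$. Summing over the tags in the cell and using (\ref{odds}),
\[
\sum_jp_j\ge c''k\,m^{-y^2-\lambda(z)-O(\eta)}\ge m^{(1-\tau_0^2)_+/2+\delta/3}.
\]
This tends to infinity. By Lemma \ref{posterior} and the conditional Chebyshev inequality, whp at least $\frac12\sum_jp_j$ of the events $E_j$ occur. By (\ref{displaced}), these tags satisfy
\[
\ip{x_j-\mu}w\ge(\tau_0-3\eta)\ell,\qquad\text{where } w=\frac{zu-(\sqrt\rho+y)v}{\tau_0}.
\]
With $\tau=\tau_0-4\eta$, the right side of (\ref{enough}) is at most $m^{(1-\tau_0^2)_+/2+O(\eta)}$. Lemma \ref{test} proves the claim.

For (c), some cell contains a fixed fraction of the tags, and its center has $\kappa(z)\le\kappa_3$. For (b), Step 1 shows that at least $\delta k/2$ tags have $z_j\ge\zeta-\eta$. So a cell with center $z\ge\zeta-2\eta$ contains a fixed fraction of the tags. By continuity, $\kappa(z)\le\kappa_2+\delta/2$. The claim applies in both cases. \qed

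\medskip
Part (b) holds for arbitrarily small $\delta$. So if a faithful tagger exceeds $m^{\kappa_2}$ tags by a fixed power of $m$, its fraction of correct tags tends to zero in probability when $\mu$ is uniform.

\section{Design of WindowTagging}\label{design}
We now give one method that attains all three exponents.

\subsection{Overview}
The method selects samples at a single level $z\in[0,1)$. A genuine positive sample has about $m^{1-z^2}$ points at this level, so its fluctuations can hide about $m^{(1-z^2)/2}$ additions. A fraction of about $m^{-\lambda(z)}$ of the selected samples is negative. These negatives are displaced in the unknown direction $v$, and only about $m^{\gamma(\rho,z)}$ of them can be hidden. The two restrictions are the two terms in $\kappa(z)$.

\subsection{Algorithm}
\subsubsection{Three Steps of WindowTagging}
The inputs are the data, the number $k$ of tags, and a level $z$.

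\textbf{Step 1.} Reserve $M=\lceil m/\log m\rceil$ labeled samples. Let $u$ be the unit vector along the mean of the others.

\textbf{Step 2.} Tag the first $k$ unlabeled samples in the window
\[
W=\{x:\ 0\le\ip xu-(\sqrt q+z)\ell\le1\}.
\]
If there are fewer than $k$, complete the selection arbitrarily.

\textbf{Step 3.} Shuffle the tags together with all $m$ labeled samples.

The method uses $O((m+n)d)$ arithmetic operations.

\subsubsection{Parameter Selection}
\begin{theorem}\label{attain}
Assume (\ref{regime}) and fix $\delta>0$. With a suitable level $z$ in each case, WindowTagging is
\begin{enumerate}
\item[(a)] precise if $1\le k\le m^{\kappa_1-\delta}$;
\item[(b)] precise and faithful if $1\le k\le m^{\kappa_2-\delta}$;
\item[(c)] faithful if $1\le k\le m^{\kappa_3-\delta}$.
\end{enumerate}
\end{theorem}

Faithfulness rests on the following lemma.

\begin{lemma}\label{hide}
Let $U,V$ be independent under a law $P$, with $V$ standard normal. Let $\nu$ have density
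\[
(1-\varepsilon)f_+(U)+\varepsilon f_-(U)e^{\sigma V-\sigma^2/2}
\]
relative to $P$, where $\varepsilon\in[0,1]$, $\sigma=(\sqrt\rho+o(1))\ell$, and $f_\pm$ have mean $1$ and satisfy $0\le f_\pm\le m^{z^2+o(1)}$. Suppose that $M=m^{1-o(1)}$ and, for a fixed $\delta>0$,
\[
k\le m^{(1-z^2)/2-\delta},\qquad k\varepsilon\le m^{\gamma(\rho,z)-\delta}.
\]
Then a shuffle of $M$ independent samples from $P$ and $k$ from $\nu$ is within $o(1)$ of $P^{M+k}$ in total variation.
\end{lemma}
\begin{proof}
For any law $\nu'$, put $D=\int(d\nu'/dP)^2dP$. The density of the corresponding shuffle has second moment $\E D^{|K\cap K'|}$, where $K,K'$ are independent uniform $k$-subsets of $M+k$ positions. A convex function has no larger mean under a hypergeometric law than under the corresponding binomial law \cite{hoeffding}. The second moment is therefore at most $\exp(k^2D/M)$. It suffices to change $\nu$ by $o(1/k)$ in total variation so that $k^2D/M\to0$.

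Write $\gamma=\gamma(\rho,z)$. If $\gamma<\delta$, then $k\varepsilon\to0$, and we keep only the first component. This gives $D\le m^{z^2+o(1)}$, as required.

Otherwise put $y_*=\sqrt{\gamma-\delta/2}$, and condition the second component on $V\le(\sqrt\rho+y_*)\ell$. Under that component $V\sim N(\sigma,1)$. So the change is at most $\varepsilon m^{-y_*^2+o(1)}=o(1/k)$. With $y=\min\{y_*,\sqrt\rho\}$,
\[
\E_P\big[e^{2\sigma V-\sigma^2};\,V\le(\sqrt\rho+y_*)\ell\big]
=m^{2\rho-(\sqrt\rho-y)^2+o(1)}=m^{(\sqrt\rho+y)^2-2y^2+o(1)}.
\]
Since $y^2<\gamma$, the positive part in (\ref{gamma}) is nonzero at this $y$. Thus $2\gamma\le2y^2+1-z^2-(\sqrt\rho+y)^2$, and
\[
\frac{k^2D}M\le m^{z^2-1+o(1)}\Big(k^2+(k\varepsilon)^2m^{(\sqrt\rho+y)^2-2y^2}\Big)\le m^{-2\delta+o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{attain}]
By rotation invariance it suffices to treat one $\mu$. Condition on the labeled samples used to compute $u$, and write $\mu=tu+\sigma v$. The estimates for $t$ and $\sigma$ in (\ref{geometry}) still hold, because $M=o(m)$. Hence, whp,
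\[
P_\mu(W)=m^{-z^2+o(1)},\qquad P_0(W)=m^{-(\sqrt q+z)^2+o(1)}.
\]
For $z<1$ the window contains at least $m^{1-z^2-o(1)}$ unlabeled samples whp. This exceeds $k$ for each choice below. Up to $o(1)$ in total variation, the tags are then independent draws from the unlabeled law conditioned on $W$. Call this law $\nu$. Each draw is negative with probability $\varepsilon=m^{-\lambda(z)+o(1)}$. If $z>\zeta$, then $\varepsilon\to0$ and the tagger is precise. Taking $z$ slightly above $\zeta$ proves (a).

Under $P_\mu$, the variables $U=\ip xu$ and $V=\ip{\mu-x}v$ are independent, and
\[
\frac{dP_0}{dP_\mu}=e^{-tU+t^2/2}\,e^{\sigma V-\sigma^2/2}.
\]
The first factor varies on $W$ by a ratio of at most $e^{|t|}=m^{o(1)}$. So $\nu$ has the form required by Lemma \ref{hide}. If $k\le m^{\kappa(z)-\delta/2}$, the tags and the reserved samples together are within $o(1)$ of a genuine sample, conditionally on the other labeled samples. The tagger is therefore faithful. For (b), choose $z\in(\zeta,1)$ with $\kappa(z)\ge\kappa_2-\delta/2$. For (c), use this choice if $\kappa_3=\kappa_2$, and $z=0$ otherwise.
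\end{proof}

\section{Further Results and Discussions}\label{further}
\subsection{Adding Synthetic Samples}
Now remove the unlabeled set and let $\mu\in\mathbb R^d$ be arbitrary. An \emph{add-only amplifier} receives $m$ samples from $P_\mu$, adds $k$ points of its choice, and shuffles. Let $\mathrm{err}(m,k,d)$ be the infimum, over amplifiers, of the worst-case total variation distance between the output law and $P_\mu^{m+k}$. This is the problem of \cite{agsv} described in Section \ref{background}.

\begin{theorem}\label{addonly}
Let $d/m=(r+o(1))\ell^2$ with $r>0$, and fix $\delta>0$. Then $\mathrm{err}\to0$ if $k\le m^{\gamma(r,0)-\delta}$, and $\mathrm{err}\to1$ if $k\ge m^{\gamma(r,0)+\delta}$. If $r>1$, then $\mathrm{err}\to1$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Reserve $\lceil m/\log m\rceil$ samples, and let $\hat\mu$ be the mean of the rest. Add $k$ draws from $P_{\hat\mu}$. Since $|\hat\mu-\mu|=(\sqrt r+o_P(1))\ell$, Lemma \ref{hide} with $z=0$, $\varepsilon=1$ and $\rho=r$ gives the first claim.

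For the others, give $\mu$ a centered Gaussian prior with sufficiently large variance. Up to $o(1)$ in total variation, $\xi=\bar X-\mu\sim N(0,I_d/m)$ is then independent of the input and the output. Let $M=m+k$ and $e_i=Y_i-\bar Y$, and let $K$ index the added points. Then
\[
\bar Y-\mu=\xi+\frac1m\sum_{j\in K}e_j.
\]
Thus $|\bar Y-\mu|^2$ stochastically dominates $\chi_d^2/m$, while its genuine law is $\chi_d^2/M$. These are separated whp if $k\ge m^{2/3}$.

Suppose $k<m^{2/3}$. Let $G=(\ip{e_i}{e_j})$ and $\Pi=I-\one\one^\top/M$. Reject unless $\|G/d-\Pi\|\le4\sqrt{M/d}$. Genuine samples pass whp, by the singular value bound used in Lemma \ref{test}. For a set that passes, put
\[
T_i=\sqrt m\,\ip{e_i}{\bar Y-\mu}/|e_i|,\qquad N=\#\{i:|T_i|>\tau\ell\}.
\]
Given the residuals and $K$, the $T_i$ are jointly normal, and their correlation matrix has norm at most $2$. For a genuine sample they are centered with variance at most $1$. For an amplified sample they have variance $1$ and means $(G\one_K)_i/(\sqrt m|e_i|)$. Now $|G\one_K/d-\one_K|^2=o(k)$ and $|e_i|^2=(1+o(1))d$. So at least $k/2$ of these means are $(\sqrt r+o(1))\ell$.

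If $r>1$, take $1<\tau<\sqrt r$. Then whp $N=0$ for genuine samples and $N\ge1$ for amplified ones.

If $r\le1$, take $y=\min\{\sqrt r,1-\sqrt r\}$ and $\tau=\sqrt r+y\le1$. Then $\gamma(r,0)=y^2+(1-\tau^2)/2$. Put $N_0=M\Pr[|g|>\tau\ell]=m^{1-\tau^2+o(1)}$. The conditional mean of $N$ is at most $N_0$ for a genuine sample. Shifting a centered normal variable can only increase its two-sided tail. For an amplified sample the conditional mean is therefore at least
\[
N_0+k\,m^{-y^2-o(1)}\ge N_0+m^{(1-\tau^2)/2+\delta-o(1)}.
\]
In both cases the conditional variance is at most twice the conditional mean. To see this, expand the indicators in Hermite polynomials, and use that entrywise powers of a correlation matrix have no larger norm than the matrix itself. By Chebyshev's inequality, the threshold $N_0+m^{(1-\tau^2)/2+\delta/2}$ separates the two cases whp.
\end{proof}

Since $\log d\sim\log m$, the boundary $r=1$ is $m\sim d/(2\log d)$. A constant factor above it, polynomially many samples can be added. A constant factor below it, none can.

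\subsection{Discussions}
Table \ref{examples} evaluates the formulas in three cases.

\begin{table}[h]
\centering
\caption{Exponents of the largest number of tags. ``None'' means that even one tag is impossible.}\label{examples}
\smallskip
\begin{tabular}{ccc|c|c|c}
\hline
$r$&$s$&$b$&Precise&Precise and faithful&Faithful\\ \hline
$1/2$&$1/2$&$1$&$7/16$&$\sqrt{7/2}-7/4\approx0.121$&$1/4$\\
$4$&$4$&$9/2$&$7/32$&$4\sqrt7-21/2\approx0.083$&$4\sqrt7-21/2$\\
$4$&$4$&$5$&None&None&None\\ \hline
\end{tabular}
\end{table}

In the first row, the best faithful rule selects samples with the similarity of an average positive, and almost all of them are negative. In the second row, negatives cannot be hidden, and the best faithful rule selects real positives from the upper tail. In the third row neither approach works.

Whenever $\kappa_1>0$, we have $\kappa_2<\kappa_1/2$. Indeed, $\kappa(\zeta)=\gamma(\rho,\zeta)<\kappa_1/2$, and $\kappa(z)\le(1-z^2)/2<\kappa_1/2$ for $z>\zeta$. So the number of positives that can be added precisely and faithfully is less than the square root of the number that can be found. Moreover, $\kappa_1<1$ and $\kappa_3<1/2$. In regime (\ref{regime}), neither precise nor faithful tagging can enlarge the positive set by a constant factor.

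These results concern the tagged data. They do not bound the AUC of the final ensemble, and do not contradict the experiments in \cite{jiang}, since inaccurate tags may still regularize a base classifier.

\section{Conclusion}\label{conclusion}
For extremely imbalanced Gaussian PU data in regime (\ref{regime}), we determined the exact exponents of precise tagging, faithful tagging, and their combination. No similarity measure or iteration can improve these exponents, and WindowTagging attains them. We also determined the exponent and threshold of add-only Gaussian amplification in dimension of order $m\log m$. The milder imbalance $b\le s$ remains open. There the unlabeled samples may carry substantial information about the positive mean, and the proof of Lemma \ref{change} no longer applies.

\end{document}
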